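\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rad}{\widehat{\mathcal{R}}_\Omega(\mathcal{F}_L)}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}

\title{The optimal tightness of computable Rademacher bounds for graph convolutional networks}
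\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how closely an efficiently computable bound can follow the Rademacher complexity of a graph convolutional network (GCN) on a given graph with given features. Consider Frobenius-bounded ReLU GCNs of fixed depth $L$ with a nonnegative filter, on a graph with $n$ nodes and neighborhoods of size at most $q$. We give a polynomial-time computable bound that is tight on every instance within a factor $\min\{q^{(L-1)/2},n^{1/2-1/(2L)}\}$, up to logarithms. We then prove that neither exponent can be lowered, at any depth, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. For one hidden layer the optimal factor is thus $n^{1/4}$. Without the graph, or without the nonlinearity, a closed formula is tight up to a constant. The hardness extends to the number of labels that an arbitrary learner needs.
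\end{abstract}

\section{Introduction}
Graph convolutional networks (GCNs) \citep{Kipf} are a standard model for predicting node labels from a few labeled nodes. In this task the graph and all the features are known before any label is seen. One would therefore like a formula that reads them and reports how much the model can overfit. Such a formula would tell us how many labels to collect, and which of two graphs or filters to prefer.

In classical learning theory this role is played by the empirical Rademacher complexity \citep{BM}. For feedforward ReLU networks of fixed depth with bounded Frobenius norms, the formula exists. The bounds of \citet{NTS} and \citet{GRS} are proportional to the Frobenius norm of the data matrix, and they are tight up to a constant on every data set.

For node-level GCNs, \citet{Verma} related generalization to the largest eigenvalue of the filter. \citet{Lv}, our starting point, bounded the Rademacher complexity for one hidden layer and equal degrees, and proposed deeper networks and heterogeneous graphs as future work. Other node-level bounds were obtained by \citet{Oono}, \citet{Esser}, \citet{Tang} and \citet{Mart}; see \citet{Survey} for a survey. To argue optimality, \citet{Lv} and \citet{Lv2} gave a lower bound for a chosen activation and chosen features. The lower bound of \citet{Behboodi} for average pooling likewise uses a chosen distribution. Such results show that a bound is attained somewhere. They do not say how far off it is on the graph at hand, and we know of no earlier guarantee of that kind.

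Some obstacles to tight bounds are known. Exact evaluation of Rademacher complexity is hard for some classes \citep{Mohri}, and \citet{Gastpar} proved information-theoretic limits for bounds that see only a training sample. Neither result rules out a good approximate formula here, where the whole graph is visible.

{\bf Contributions.} We find the best tightness that a polynomial-time bound can have, at every depth $L$. First, for every nonnegative filter and all features, we bound the complexity from above and below by two computable quantities. The two bounds differ by at most $\min\{q^{(L-1)/2},n^{1/2-1/(2L)}\}$, up to logarithms. Second, we show that improving either exponent is NP-hard under randomized reductions. This holds for all the usual filters, with features that are one-hot or zero, so the difficulty lies in the edges. In particular, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficiently computable function of spectra, degrees, feature alignment or anything else characterizes the complexity of GCNs. The same instances show that it is hard to tell whether $n^{\eta}$ labels suffice or $n^{1-1/L-\eta}$ are necessary, for any small fixed $\eta>0$.

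Section 2 sets up the problem, Section 3 states the results and Section 4 proves them. Section 5 treats examples, and Section 6 lists open questions.

\section{Problem Formulation}
Consider an undirected graph on the node set $[n]$, with feature matrix $\bX\in\R^{n\times d}$. A filter is a matrix $\bG\in\R^{n\times n}$ with \emph{nonnegative} entries $G_{uv}$, and $q$ is the largest number of nonzero entries in one of its rows. Let $\bA$ be the adjacency matrix with self-loops and $\bD$ its degree matrix. We call
\[
\bA,\qquad \bA+\bI,\qquad \bD^{-1}\bA,\qquad \bD^{-1}\bA+\bI,\qquad \bD^{-1/2}\bA\bD^{-1/2}
\]
the \emph{standard} filters. With $\sigma(s)=\max\{s,0\}$, the hidden layers are $\bH^{(0)}=\bX$ and $\bH^{(l)}=\sigma(\bG\bH^{(l-1)}\bW^{(l)})$. The class of depth $L$ is
\[
\F_L=\big\{\bG\bH^{(L-1)}\bw:\ \|\bW^{(l)}\|_F\le1\text{ for }l<L,\ \|\bw\|_2\le1\big\}\subset\R^n,
\]
with arbitrary widths. Other norm bounds only rescale the class. Let $\Omega$ be a list of $m\le n$ labeled nodes; repetitions are allowed and are treated as distinct indices. With independent random signs $\epsilon_i$, put
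\[
\Rad=\frac1m\,\E\sup_{f\in\F_L}\Big|\sum_{i\in\Omega}\epsilon_if_i\Big|.
\]
The standard margin bound \citep{Mohri} gives this quantity its meaning. Fix labels $y_i\in\{\pm1\}$ on a set of target nodes and a margin $\gamma>0$, and draw $\Omega$ uniformly from the targets with replacement. With probability $1-\delta$, every $f\in\F_L$ misclassifies a fraction of the targets that is at most
\begin{equation}\label{margin}
\frac1m\#\{i\in\Omega:y_if_i<\gamma\}+\frac{2\Rad}{\gamma}+3\sqrt{\frac{\log(2/\delta)}{2m}} .
\end{equation}

We use the contraction inequality in the following form \citep[Theorem 4.12]{LT}: if the $\psi_i$ are $1$-Lipschitz and vanish at $0$, then $\E\sup_{\bu\in T}|\sum_i\epsilon_i\psi_i(u_i)|\le2\E\sup_{\bu\in T}|\sum_i\epsilon_iu_i|$. The ReLU class of \citet{Lv} is $\sigma(\F_2)$. By contraction and $s=\sigma(s)-\sigma(-s)$, its complexity is within a factor $2$ of that of $\F_2$.

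An algorithm computes a \emph{$\rho$-tight bound} if, on every instance $(\bG,\bX,\Omega)$, with probability at least $2/3$ it outputs a number $U$ with $\Rad\le U\le\rho\,\Rad$.

\section{Main Results}
Let $\bz_v$ be the $v$-th row of $\bG\bX$, and let $\Gamma_{iv}=(\bG^{L-1})_{iv}$. Our bounds involve the two quantities
\[
A=\Big(\sum_{i\in\Omega}\sum_v\Gamma_{iv}^2\|\bz_v\|_2^2\Big)^{1/2},\qquad
B=\max_{\|\bW\|_F\le1}\Big(\sum_{i\in\Omega}\Big(\sum_v\Gamma_{iv}\|\bW^T\bz_v\|_2\Big)^2\Big)^{1/2}.
\]

\begin{thm}\label{upper}
For every $L\ge2$ and every instance,
\[
m\Rad\le2^{L-1}\min\Big\{q^{(L-1)/2}A,\ \ (2+\log2n)\,A^{1/L}(\sqrt n\,B)^{1-1/L}\Big\}.
\]
\end{thm}

The first term is what layer-by-layer contraction gives. The second is the new one. It reflects the fact that a layer which averages over many nodes can pass on only a few independent signals. The lower bound uses the same quantities, and involves no choice of graph or features.

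\begin{thm}\label{lower}
There is an absolute constant $c>0$ such that for every $L\ge2$ and every instance,
\[
m\Rad\ge c\Big(\frac{A}{\log 2n}+B\Big).
\]
\end{thm}

The gap between these two theorems is polynomial. The next result shows why it cannot be closed.

\begin{thm}\label{reduction}
Fix $L\ge2$, $\eta\in(0,1/4)$ and a standard filter. A randomized polynomial-time algorithm maps a Boolean formula to the following objects: an integer $N$ larger than any prescribed constant; a simple graph with $N^L\le n\le N^{L+\eta}$ nodes; features that are standard basis vectors or zero; a set of $M=N^{L-1}$ target nodes; and a margin $\gamma>0$. With probability at least $0.99$ we have $q\le N^{1+\eta}$. Moreover:
\begin{enumerate}[(i)]
\item If the formula is satisfiable, then with probability at least $0.99$, for every labeling $y\in\{\pm1\}^M$ of the targets some $f\in\F_L$ has $y_if_i\ge\gamma$ for all $i$.
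\item If it is unsatisfiable, then for every list $\Omega$ of $m$ targets,
\[
\E\big[\Rad/\gamma\big]\le N^{\eta}/\sqrt m ,
\]
where the expectation is over the construction.
\end{enumerate}
\end{thm}

Together these give our main result.

\begin{thm}\label{main}
Fix $L\ge2$.
\begin{enumerate}[(i)]
\item For rational inputs, a $\rho$-tight bound is computable in deterministic polynomial time with
\[
\rho=O\Big(2^L\log^2(2n)\,\min\big\{q^{\frac{L-1}2},\ n^{\frac12-\frac1{2L}}\big\}\Big).
\]
\item Let $\eta>0$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm computes a $\rho$-tight bound with $\rho=q^{\frac{L-1}2-\eta}$ or with $\rho=n^{\frac12-\frac1{2L}-\eta}$. This holds for each standard filter.
\end{enumerate}
\end{thm}

Theorem \ref{reduction} also shows that the difficulty is not special to Rademacher complexity. Suppose we must learn a labeling of the targets that some $f\in\F_L$ realizes with margin $\gamma$. In case (i) this can be any labeling. Any learner that reads at most $M/2$ labels, even adaptively, then has expected error at least $1/4$ on some labeling. In case (ii), take $m=\lceil N^{3\eta}\rceil$ random labels. By Markov's inequality and \eqref{margin}, with probability $1-o(1)$ every network that fits them with margin $\gamma$ has error $o(1)$. After renaming $\eta$, it is hard to distinguish a label complexity of $n^\eta$ from one of $n^{1-1/L-\eta}$.

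\section{Proofs}
The argument has three parts. For the upper bound, we split each filter entry into a diffuse part, controlled by $B$, and a concentrated part, controlled by $A$ through an entropy estimate. For the lower bound, we draw the weights from a Gaussian whose covariance depends on the signs. For hardness, we make each layer of the graph a local decoder that works only when it is given a satisfying assignment.

Two elementary facts are used throughout. Write $\|\cdot\|$ for the Euclidean or operator norm. An element of $\F_{l+1}$ has the form $\sum_tw_t\|\bW^{(l)}\be_t\|\,\bG\sigma(f^t)$ with $f^t\in\F_l$, and $\sum_t|w_t|\|\bW^{(l)}\be_t\|\le1$. Hence, as in \citet{NTS} and \citet{GRS},
\begin{equation}\label{peel}
\bG\sigma(\F_l)\subset\F_{l+1}\subset\operatorname{conv}\big(\pm\bG\sigma(\F_l)\big).
\end{equation}
Also, by the triangle inequality, every $f\in\F_l$ with first weight matrix $\bW$ satisfies
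\begin{equation}\label{pointwise}
|f_u|\le\sum_v(\bG^{l-1})_{uv}\|\bW^T\bz_v\|\qquad\text{for all }u.
\end{equation}
If $A=0$, Theorems \ref{upper} and \ref{lower} are trivial, so we assume $A,B>0$.

\bigskip\noindent{\bf Proof for the upper bound}

\begin{proof}[Proof of Theorem \ref{upper}]
\emph{Step 1: splitting the filter.} Fix $\tau\ge0$. Given $r\in[0,\infty)^\Omega$, let
\[
b_l(v)=\sum_{i\in\Omega}r_i(\bG^{L-l})_{iv},\qquad 1\le l<L.
\]
Put $\phi_1(v)=\|\bz_v\|$, and let $\phi_{l+1}(u)$ be the solution $x\ge0$ of
\[
x=\sum_v\big(G_{uv}-\tau b_l(v)x\big)_+\,\phi_l(v).
\]
The right side is continuous and nonincreasing in $x$. So the solution is unique and depends continuously on $r$. Also $\phi_L(i)\le s_i:=\sum_v\Gamma_{iv}\|\bz_v\|$. By Brouwer's theorem on $\prod_i[0,s_i]$, we can choose $r$ so that $r_i=\phi_L(i)$ for all $i\in\Omega$. Split $G_{uv}=P_l(u,v)+J_l(u,v)$, where
\[
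J_l(u,v)=\min\{G_{uv},\ \tau b_l(v)\phi_{l+1}(u)\}.
\]
Then $\phi_{l+1}(u)=\sum_vP_l(u,v)\phi_l(v)$.

If $\phi_l(u)=0$, induction gives $\sum_v(\bG^{l-1})_{uv}\|\bz_v\|=0$, so $f_u=0$ on $\F_l$ by \eqref{pointwise}. We may therefore discard all $i$ with $r_i=0$. For each remaining $i$, some $v$ has $P_{L-1}(i,v)>0$, so that $G_{iv}>\tau b_{L-1}(v)r_i\ge\tau r_i^2G_{iv}$. Hence
\begin{equation}\label{rsmall}
\tau r_i^2\le1 .
\end{equation}

\emph{Step 2: peeling.} Independently for each $i$, run a Markov chain $v^i_L=i,v^i_{L-1},\dots,v^i_1$. It moves from $v^i_{l+1}=u$ to $v_l^i=v$ with probability $P_l(u,v)\phi_l(v)/\phi_{l+1}(u)$. Let $\lambda^i_l=r_i/\phi_l(v^i_l)$. The ratios of the $\phi$'s telescope, so
\begin{equation}\label{flow}
\E\big[\lambda_l^i\,\mathbf 1\{v_l^i=v\}\big]\le(\bG^{L-l})_{iv}.
\end{equation}
Define $\Phi_l=\E\sup_{f\in\F_l}|\sum_i\epsilon_i\lambda_l^if_{v_l^i}|$. Then $\Phi_L=m\Rad$ and $\Phi_1\le\|r\|$. By \eqref{peel},
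\[
\Phi_{l+1}=\E\sup_{f\in\F_l}\Big|\sum_i\epsilon_i\lambda_{l+1}^i\sum_v(P_l+J_l)(v^i_{l+1},v)\,\sigma(f_v)\Big|.
\]
In the $P_l$ part, the coefficient of $\epsilon_i$ equals $\E[\lambda^i_l\sigma(f_{v_l^i})\mid v^i_{l+1}]$. By Jensen's inequality and contraction, this part contributes at most $2\Phi_l$.

The $J_l$ part is $\sum_v\xi_v\sigma(f_v)$, where $\xi_v=\sum_i\epsilon_i\lambda^i_{l+1}J_l(v^i_{l+1},v)$. The summands of $\xi_v$ are independent and centered. By \eqref{rsmall} they are bounded by $\tau r_ib_l(v)\le\sqrt\tau\,b_l(v)$. By \eqref{flow} their variances add up to at most
\[
\sum_i\tau r_ib_l(v)\,\E\big[\lambda^i_{l+1}G_{v^i_{l+1}v}\big]\le\tau b_l(v)^2 .
\]
Write $\xi_v=\sqrt\tau\,b_l(v)\xi_v'$, with $\xi'_v=0$ if $\tau b_l(v)=0$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\E e^{\pm\xi'_v}\le e$. Thus $\E\max_v|\xi_v'|\le1+\log2n$. Moreover \eqref{pointwise} and the Cauchy--Schwarz inequality give $\sum_vb_l(v)|f_v|\le\|r\|B$ on $\F_l$. Therefore $\Phi_{l+1}\le2\Phi_l+(1+\log2n)\sqrt\tau B\|r\|$, and
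\begin{equation}\label{afterpeel}
m\Rad\le2^{L-1}\|r\|\big(1+(1+\log2n)\sqrt\tau B\big).
\end{equation}
A row of $\bG^{L-1}$ has at most $q^{L-1}$ nonzero entries, so $\|r\|\le\|s\|\le q^{(L-1)/2}A$. Taking $\tau=0$ proves the first bound.

\emph{Step 3: the entropy estimate.} Pick $i$ with probability $r_i^2/\|r\|^2$ and run its chain $v_L,\dots,v_1$. Let $\pi_l$ be the law of $v_l$. By \eqref{flow},
\[
\|r\|^2\pi_l(v)\le b_l(v)\phi_l(v).
\]
Give each path the weight $\omega=\|\bz_{v_1}\|\prod_{l<L}G_{v_{l+1}v_l}$. Given $i$, the probability of a path is at most $\omega/r_i$. All weights are nonnegative, so
\[
A^2\ge\sum_i\ \sum_{\text{paths from }i}\omega^2\ge\sum_ir_i\,\E[\omega\mid i]=\|r\|^2\,\E[\omega/r_i].
\]
Each step of the chain has $P_l>0$, and so $G_{v_{l+1}v_l}\ge\tau b_l(v_l)\phi_{l+1}(v_{l+1})$. Consequently
\[
\frac{\omega}{r_i}=\prod_{l<L}\frac{G_{v_{l+1}v_l}\phi_l(v_l)}{\phi_{l+1}(v_{l+1})}\ge\prod_{l<L}\tau\|r\|^2\pi_l(v_l).
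\]
Each $\pi_l$ has entropy at most $\log n$, so Jensen's inequality gives $\E\prod_{l<L}\pi_l(v_l)\ge n^{-(L-1)}$. Hence $A^2\ge\|r\|^{2L}(\tau/n)^{L-1}$. For $\tau=B^{-2}$ this reads $\|r\|\le A^{1/L}(\sqrt nB)^{1-1/L}$, and \eqref{afterpeel} gives the second bound.
\end{proof}

\noindent{\bf Proof for the lower bound}

\begin{proof}[Proof of Theorem \ref{lower}]
Since $\bG$ is nonnegative, networks of width one show that $\bG^{L-1}\sigma(\bG\bX\bw)\in\F_L$ for $\|\bw\|\le1$. Put
\[
S=\sup_{\|\bw\|\le1}\Big|\sum_{i,v}\epsilon_i\Gamma_{iv}|\langle\bz_v,\bw\rangle|\Big|.
\]
The identity $|s|=\sigma(s)+\sigma(-s)$ gives $\E S\le2m\Rad$. Let $\bS\succeq0$ have trace at most $1$. Averaging over $\bw\sim\mathcal N(0,\bS)$, as in the rounding of \citet{Nesterov}, shows that for every choice of signs
\begin{equation}\label{round}
S\ge\sqrt{2/\pi}\ \Big|\sum_{i,v}\epsilon_i\Gamma_{iv}\sqrt{\bz_v^T\bS\bz_v}\Big|.
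\end{equation}
Take $\bS=\bW\bW^T$, where $\bW$ attains $B$. Khintchine's inequality gives $\E S\ge B/\sqrt\pi$.

We turn to $A$. The matrix $\sum_{i,v}\Gamma_{iv}^2\bz_v\bz_v^T$ has trace $A^2$ and rank at most $n$. Its eigenvalues below $A^2/(2n)$ carry at most half of the trace. Grouping the others dyadically, we find an invariant subspace $E$, of dimension $d'\le n$, whose eigenvalues lie in some interval $[\mu/2,\mu]$ with $\mu d'\ge c'A^2/\log2n$. Here $c'>0$ is an absolute constant. We will use only matrices $\bS$ supported on $E$, so we replace each $\bz_v$ by its projection on $E$ and drop those that vanish. Define operators on $E$ and a scale by
\[
\bM_i=\sum_v\Gamma_{iv}^2\bz_v\bz_v^T,\qquad\bY=\sum_i\epsilon_i\bM_i^{1/2},\qquad s=6\sqrt{\mu\log2n}.
\]
As $\|\sum_i\bM_i\|\le\mu$, the tail bound for matrix Rademacher series \citep[Theorem 4.1]{Tropp} gives
\[
\mathbb P(\|\bY\|>s)\le2d'e^{-s^2/(2\mu)}\le(2n)^{-17}.
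\]
Let $\psi(x)=\sqrt{1+x}$ on $[-1,1]$, extended continuously by constants. Put $\bu_v=\bz_v/\|\bz_v\|$ and
\[
\Psi=\sum_{i,v}\epsilon_i\Gamma_{iv}\|\bz_v\|\,\psi(\bu_v^T\bY\bu_v/s).
\]
When $\|\bY\|\le s$, we can take $\bS=(\bI_E+\bY/s)/(2d')$ in \eqref{round} and obtain $S\ge\Psi/\sqrt{\pi d'}$.

Fix $i$ and $v$. Write $\bu_v^T\bY\bu_v/s=\epsilon_i\kappa+Z$, where $\kappa=\bu_v^T\bM_i^{1/2}\bu_v/s$ and $Z$ is independent of $\epsilon_i$. The square root is operator monotone and $\bM_i\succeq\Gamma_{iv}^2\bz_v\bz_v^T$, so $\kappa\ge\Gamma_{iv}\|\bz_v\|/s$. Also $\kappa^2+\E Z^2\le\mu/s^2\le1/8$. Hence $\kappa\le1/2$, and $|Z|\le1/2$ with probability at least $1/2$. The function $\psi$ is nondecreasing, with slope at least $1/3$ on $[-1,1]$. Therefore
\[
\E\,\epsilon_i\psi(\epsilon_i\kappa+Z)=\tfrac12\E[\psi(Z+\kappa)-\psi(Z-\kappa)]\ge\kappa/6 .
\]
Summing gives $\E\Psi\ge\sum_i\tr\bM_i/(6s)\ge\mu d'/(12s)$. By Cauchy--Schwarz, $|\Psi|\le n\sqrt{2\mu d'}$ always. So the event $\|\bY\|>s$ contributes less than $\mu d'/(24s)$ to $\E\Psi$. We conclude that
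\[
\E S\ge\frac{\mu d'}{24s\sqrt{\pi d'}}\ge\frac{\sqrt{c'}}{144\sqrt\pi}\cdot\frac{A}{\log2n}.\qedhere
\]
\end{proof}

\noindent{\bf Proof for the hardness results}

\medskip
We need three lemmas. Samplers may use coins of rational bias. The parameter $k$ is assumed large, since instances of bounded size can be decided directly. The first lemma hides a formula in a characteristic function. Its linear system follows \citet{ABSS}.

\begin{lem}\label{gadget}
For every constant $c_1$, a formula can be mapped in polynomial time to a sampler of a random vector $\alpha\in\{0,\dots,2k+1\}^k$, with $k$ polynomially bounded, such that:
\begin{enumerate}[(i)]
\item if the formula is satisfiable, some $\chi\in\{0,1\}^k$ makes $\langle\alpha,\chi\rangle$ odd with probability at least $1-(\log k)^{-c_1}$;
\item otherwise $\varphi(\bu)=\E e^{\ii\langle\alpha,\bu\rangle}$ satisfies $|\varphi(\bu)|^2+\frac1{200}|1-\varphi(\bu)|^2\le1$ for all $\bu\in\R^k$.
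\end{enumerate}
\end{lem}

\begin{proof}
A label cover instance is a distribution on triples $(u,v,\pi)$, where $uv$ is an edge of a bipartite graph and $\pi$ is a partial map from labels of $v$ to labels of $u$. Its value is the largest probability, over labelings, that $\pi$ sends the label of $v$ to that of $u$. We use Corollary 1.4 of \citet{DS}, which builds on \citet{MR}: for every constant $c$, it is NP-hard to distinguish value $1$ from value at most $(\log\nu)^{-c}$ on instances of size $\nu$ with at most $\nu$ labels.

Introduce a variable $\chi_{u,a}\in\mathbb F_2$ for every vertex $u$ and label $a$. Impose $\sum_a\chi_{u,a}=1$ at every vertex. Impose $\chi_{u,a}=\sum_{b:\pi(b)=a}\chi_{v,b}$ for every triple in the support and every $a$. Add unused variables so that the number $k$ of variables satisfies $\nu\le k\le\nu^{O(1)}$. Write the system as $\mathbf C\chi=\mathbf b$, where $\mathbf b\ne0$. Let $\kappa=\lceil(\log k)^{c_1}\rceil$. With $c=c_1+1$, the value is either $1$ or at most $1/\kappa$.

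Give each variable $\chi_{v,b}$ on the second side the marginal probability of $v$ as its weight, and give all other variables weight $0$. Call the weights $\omega_e$, $e\in[k]$. A labeling of value $1$ yields a solution of total weight $1$. Conversely, a solution defines nonempty lists $S_u=\{a:\chi_{u,a}=1\}$, and for each triple every element of $S_u$ has a preimage in $S_v$. Uniform labels from these lists achieve expected value at least $\E(1/|S_v|)\ge1/\E|S_v|$. Here $\E|S_v|$ is the weight of the solution. So in the unsatisfiable case every solution has weight at least $\kappa$.

Draw a binary vector $\lambda$ uniformly subject to $\langle\lambda,\mathbf b\rangle=1$. Obtain $Y\in\{0,1\}^k$ from $\mathbf C^T\lambda \bmod 2$ by flipping each coordinate $e$ independently with probability $\omega_e/(2\kappa)$. For $\chi\in\mathbb Z^k$,
\[
\E(-1)^{\langle Y,\chi\rangle}=\big(\mathbf 1\{\mathbf C\chi\equiv0\}-\mathbf 1\{\mathbf C\chi\equiv\mathbf b\}\big)\prod_{e:\,\chi_e\text{ odd}}(1-\omega_e/\kappa).
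\]
This is at most $-1+1/\kappa$ at a solution of weight $1$. In the unsatisfiable case it is at least $-e^{-1}>-1/2$ for all $\chi$. Let $\alpha=Y+2\iota Y'$, where $\iota$ is a fair bit and the coordinates of $Y'$ are Binomial$(k,1/2)$, all independent. Then (i) holds.

For (ii), write $\bu=\pi\chi+\delta$ with $\chi\in\mathbb Z^k$ and $\|\delta\|_\infty\le\pi/2$. Put $\Delta=\min\{1,\|\delta\|_1\}$ and $\vartheta=(1-|\varphi(\bu)|^2)^{1/2}$. We have $\varphi=\varphi_Y\psi$, where $\varphi_Y$ is the characteristic function of $Y$ and $\psi=(1+\psi_0)/2$ with
\[
|\psi_0(\bu)|^2=\prod_e|\cos\delta_e|^{2k}\le e^{-k\|\delta\|^2}\le1-\Delta^2/2 .
\]
By the parallelogram law,
\[
\vartheta^2\ge1-|\psi|^2=|1-\psi|^2+\tfrac12(1-|\psi_0|^2)\ge|1-\psi|^2+\Delta^2/4 .
\]
The variable $e^{\ii\langle Y,\bu\rangle}$ has variance $1-|\varphi_Y|^2\le\vartheta^2$. It is always within $2\Delta\le4\vartheta$ of $Z=(-1)^{\langle Y,\chi\rangle}$. Thus $Z$ has standard deviation at most $5\vartheta$. Since $\E Z\ge-1/2$, we get $(1-\E Z)^2\le3(1-(\E Z)^2)\le75\vartheta^2$. Finally,
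\[
|1-\varphi|\le|1-\psi|+|1-\varphi_Y|\le(1+4+\sqrt{75})\vartheta\le\sqrt{200}\,\vartheta.\qedhere
\]
\end{proof}

The second lemma is the classical decoding of Reed--Muller codes along random curves \citep{BF,GS}. Locally decodable codes were linked to norms of random sums by \citet{BNR} and \citet{BDG}.

\begin{lem}\label{code}
For every $\eta'>0$ there is $c_2$ such that the following holds for every constant $C_0$ and all large $k$. Let $t=\lceil\log^2k\rceil$. There is $p\le2(\log k)^{c_2}$ such that, for every integer $M\in[k,k^{C_0}]$, there are $D\in[M,M^{1+\eta'}]$ and efficiently samplable distributions $\mathcal Q_1,\dots,\mathcal Q_M$ of $(y_1,\dots,y_p)\in[D]^p$ with these properties:
\begin{enumerate}[(i)]
\item under each $\mathcal Q_i$, any $2t$ of the $y_j$ are independent and uniform;
\item for each $s\in\mathbb F_2^M$ there is $\mathsf c:[D]\to\mathbb F_2$ such that $\sum_j\mathsf c(y_j)=s_i$ on the support of $\mathcal Q_i$, for all $i$.
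\end{enumerate}
\end{lem}

\begin{proof}
Choose $c_2>4$ with $c_2/(c_2-4)<1+\eta'$. Let $\mathbb F$ be a field of characteristic $2$ whose size $Q$ lies between $(\log k)^{c_2}$ and twice that, and put $p=Q-1$. Take $S\subset\mathbb F$ of size $\lfloor Q/\log^4k\rfloor$, and the least $r$ with $|S|^r\ge M$. Embed $[M]$ in $S^r$ and identify $[D]$ with $\mathbb F^r$. For large $k$ we have $r\le\log k$ and $D\le Q\,M^{\log Q/\log|S|}\le M^{1+\eta'}$.

Under $\mathcal Q_i$, the queries are the points $y(x)=i+\sum_{e=1}^{2t}x^ev_e$ for $x\in\mathbb F\setminus\{0\}$, with independent uniform $v_e\in\mathbb F^r$. Property (i) follows from the Vandermonde determinant.

Given $s$, choose a polynomial $P$ of individual degrees less than $|S|$ with $P(i)=s_i$ for all $i$. Then $P(y(x))$ has degree at most $2tr|S|\le Q-2$, so its sum over $x\in\mathbb F$ vanishes. Hence $\sum_{x\neq0}P(y(x))=s_i$. Let $\mathsf c$ be $P$ followed by an $\mathbb F_2$-linear map $\mathbb F\to\mathbb F_2$ that fixes $1$.
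\end{proof}

The third lemma is a form of the principle that bounded independence plus noise fools products \citep{HLV}. We prove it with the decomposition of \citet{FK}.

\begin{lem}\label{fool}
Let $\xi_1,\dots,\xi_p$ be $2t$-wise independent complex variables with $|\xi_j|^2+c|1-\xi_j|^2\le1$, where $c>0$. Then $|\E\prod_j\xi_j-\prod_j\E\xi_j|\le p(1+c)^{-t/2}$.
\end{lem}

\begin{proof}
Write $\xi_j=\mu_j+\tilde\xi_j$ with $\mu_j=\E\xi_j$. The hypothesis gives $|\mu_j|^2+(1+c)\E|\tilde\xi_j|^2\le1$. Expand $\prod_j\xi_j$ according to the set $S$ of centered factors. The terms with $0<|S|<t$ have mean zero. Grouped by the $t$-th smallest element $j$ of $S$, the terms with $|S|\ge t$ add up to $\sum_jZ_j\prod_{i>j}\xi_i$, where
\[
Z_j=\sum_{j\in S\subset[j],\,|S|=t}\ \prod_{i\in S}\tilde\xi_i\prod_{i\in[j]\setminus S}\mu_i .
\]
The terms of $Z_j$ are orthogonal, by $2t$-wise independence. So
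\[
\E|Z_j|^2\le(1+c)^{-t}\prod_{i\le j}\big(|\mu_i|^2+(1+c)\E|\tilde\xi_i|^2\big)\le(1+c)^{-t}.
\]
Since $|\xi_i|\le1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{reduction}]
In this proof, exponents written $O(1)$ depend only on $L$.

\emph{Step 1: parameters.} Choose $\eta'\in(0,1)$ with $(L-1)((1+\eta')^{L-1}-1)\le\eta/2$. Take $c_2$ from Lemma \ref{code}, and apply Lemma \ref{gadget} with $c_1=c_2+1$. Put $K=k^3$ and $N=k^C$. The constant integer $C$ is so large that every factor $k^{O(1)}$ below is at most $N^{\eta/2}$.

Set $M_{L-1}=M=N^{L-1}$. For $l=L-1,\dots,1$, let $D_l$ be the length given by Lemma \ref{code} for $M_l$, and set $M_{l-1}=(pk+1)D_l$. Then
\begin{equation}\label{sizes}
M\le M_l\le D_l\le M_0\le k^{O(1)}MN^{\eta/2}\qquad(1\le l<L).
\end{equation}
View $\R^{M_{l-1}}$ as a direct sum of one-dimensional slots $(0,y)$ and $k$-dimensional slots $(j,y)$, for $j\in[p]$ and $y\in[D_l]$.

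For $i\in[M_l]$, define a random vector $\zeta\in\R^{M_{l-1}}$ as follows. Independently draw $(y_1,\dots,y_p)\sim\mathcal Q_i$, a uniform $y_0\in[D_l]$, and copies $\alpha_1,\dots,\alpha_p$ of $\alpha$. Place $1$ in slot $(0,y_0)$, place $\alpha_j$ in slot $(j,y_j)$, and place $0$ elsewhere. The entries of $\zeta$ are nonnegative integers and $\|\zeta\|_1\le K$. Each entry is nonzero with probability at most $1/D_l$.

Draw $N$ such vectors $\zeta^l_{ia}$, $a\in[N]$, independently for all $l,i,a$. Define $\Pi_l:\R^{M_{l-1}}\to\R^{M_l}$ by
\[
\Pi_l(\bu)_i=\frac1N\sum_{a=1}^N\sigma(\langle\zeta^l_{ia},\bu\rangle).
\]
Let $\nu_l$ be the largest number of vectors $\zeta^l_{ia}$ that are nonzero in a common coordinate. Each such count has mean at most $M_lN/D_l\le N$. Chernoff's bound gives $\mathbb P(\nu_l>2N)\le M_0e^{-N/3}$, and hence $\E\nu_l\le3N$.

\emph{Step 2: the graph.} The levels are $V_l=[M_l]\times[N]\times[K]$ for $0\le l<L$, together with the targets $V_L=[M]$. For $1\le l<L$, join $(i,a,o)\in V_l$ to $(j,a',o')\in V_{l-1}$ whenever $o'\le(\zeta^l_{ia})_j$. Join target $i$ to the nodes $(i,a,1)\in V_{L-1}$, $a\in[N]$.

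Let $n_0$ and $\Delta$ be the number of nodes and the maximum degree so far. Give each level its own $n_0$ dummy nodes, indexed modulo $n_0$. Join the $j$-th node of the level to the dummies $j+1,j+2,\dots$ until its degree is $\Delta$. Each dummy then has degree at most $\Delta$. Node $(j,a,o)\in V_0$ has feature $\be_j\in\R^{M_0}$, and all other nodes have feature $0$.

By \eqref{sizes}, $n=(L+2)n_0$ lies in $[N^L,N^{L+\eta}]$. If all $\nu_l\le2N$, then $q\le3KN+1\le N^{1+\eta}$. A standard filter gives one common weight $g>0$ to all edges between levels.

For $0\le l<L$, let $T_l\subset\R^{M_l}$ be the set of all vectors
\[
u_i=(gN)^{-l}\,\frac1N\sum_a(\bH^{(l)}\bw)_{(i,a,1)},\qquad(i,a,1)\in V_l,
\]
as the weight matrices and $\bw$ range over their unit balls. Thus $T_0$ is the Euclidean unit ball. The rows of $\bH^{(l-1)}$ vanish at distance $l$ or more from $V_0$. So at layer $l$, a node of $V_l$ receives input only from $V_{l-1}$. By induction the rows of $\bH^{(l)}$ on $V_l$ do not depend on the third index, and
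\[
(\bG\bH^{(l-1)}\bw)_{(i,a,o)}=(gN)^l\langle\zeta^l_{ia},\bu\rangle,
\]
where $\bu\in T_{l-1}$ corresponds to $\bw$. As in \eqref{peel}, we obtain
\begin{equation}\label{Tl}
\Pi_l(T_{l-1})\subset T_l\subset\operatorname{conv}(\pm\Pi_l(T_{l-1})),\qquad\F_L|_{V_L}=(gN)^LT_{L-1}.
\end{equation}
The set $T_l$ is closed under multiplication by $[-1,1]$. Running $R$ networks in parallel gives Frobenius norms at most $\sqrt R$, so
\begin{equation}\label{sums}
\text{a sum of $R$ elements of $T_l$ lies in $R^{L/2}T_l$.}
\end{equation}

\emph{Step 3: the satisfiable case.} Let $\chi$ be as in Lemma \ref{gadget}(i). Call $\zeta^l_{ia}$ \emph{clean} if $\langle\alpha_j,\chi\rangle$ is odd for all of its $\alpha_j$. This fails with probability at most $p(\log k)^{-c_1}\le1/16$. By Hoeffding's inequality, with probability at least $0.99$, for every $l$ and $i$ at least $7/8$ of the $N$ vectors are clean. Assume this. We prove by induction that, for a deterministic $\Lambda_l=k^{O(1)}\sqrt{M_0}$,
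\begin{equation}\label{cube}
\text{every point of $[-1,1]^{M_l}$ is within $K^{-4}$ of $\Lambda_lT_l$ in the maximum norm.}
\end{equation}
For $l=0$ take $\Lambda_0=\sqrt{M_0}$. Now let $l\ge1$ and $s\in\mathbb F_2^{M_l}$, and take $\mathsf c$ from Lemma \ref{code}(ii), with values in $\{0,1\}$. For $b\in\{-1,\dots,K-1\}$, let $\bu_b$ have $-b$ in each slot $(0,y)$ and $\mathsf c(y)\chi$ in each slot $(j,y)$. Then
\[
\langle\zeta^l_{ia},\bu_b\rangle=\Theta_{ia}-b,\qquad\Theta_{ia}=\sum_j\mathsf c(y_j)\langle\alpha_j,\chi\rangle\in\{0,\dots,K\}.
\]
If $\zeta^l_{ia}$ is clean, then $\Theta_{ia}\equiv s_i\pmod 2$. The coefficients $(\kappa_{-1},\kappa_0,\kappa_1,\dots)=(1,-3,4,-4,4,\dots)$ satisfy $\sum_b\kappa_b\sigma(\Theta-b)=(-1)^\Theta$ on $\{0,\dots,K\}$. Hence
\[
\tfrac34\le(-1)^{s_i}\sum_b\kappa_b\Pi_l(\bu_b)_i\le1\qquad\text{for all }i.
\]
By induction we may replace each $\bu_b$ by a point of $K\Lambda_{l-1}T_{l-1}$ at distance at most $K^{-3}$. This changes the last sum by at most $4(K+1)K^{-2}\le1/4$. By \eqref{Tl} and \eqref{sums}, twice the new sum is a vector $\bu^s\in k^{O(1)}\Lambda_{l-1}T_l$ with
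\[
1\le(-1)^{s_i}u^s_i\le3\qquad\text{for all }i.
\]
The support function of the convex hull of the $\bu^s$ dominates the $\ell_1$ norm, so this hull contains $[-1,1]^{M_l}$. We now use Maurey's sampling argument. Write a point of the cube as a convex combination of the $\bu^s$ and sample from that combination. By Hoeffding's inequality and a union bound, some average of $O(K^8\log M_l)\le k^{O(1)}$ samples is within $K^{-4}$ of the point. With \eqref{sums}, this proves \eqref{cube}.

Set $\gamma=(gN)^L/(2\Lambda_{L-1})$. Applying \eqref{cube} to the vertices of the cube proves (i).

\emph{Step 4: the unsatisfiable case.} Fix $l\ge1$ and put $h_i(\bu)=\E\sigma(\langle\zeta^l_{i1},\bu\rangle)$. We first show that $h_i$ hardly depends on $i$. The characteristic function of $Z_i=\langle\zeta^l_{i1},\bu\rangle$ at $x\in\R$ is
\[
\E e^{\ii x\bu_{(0,y_0)}}\cdot\E\prod_{j=1}^p\varphi\big(x\bu_{(j,y_j)}\big).
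\]
The factors in the product are $2t$-wise independent, and their laws do not depend on $i$. By Lemmas \ref{gadget}(ii) and \ref{fool}, the characteristic functions of $Z_i$ and $Z_1$ differ everywhere by at most
\[
\delta=2p(1+1/200)^{-t/2}.
\]
This is smaller than any fixed power of $1/k$. Put $V=K\|\bu\|_1$, so that $|Z_i|\le V$. The formula $|z|=\frac2\pi\int_0^\infty(1-\cos xz)x^{-2}dx$ gives
\[
\big|\E|Z_i|-\E|Z_1|\big|\le\frac2\pi\int_0^\infty\min\Big\{\frac{V^2}2,\frac\delta{x^2}\Big\}dx\le V\sqrt\delta .
\]
Also $\E Z_i=\E Z_1$ and $\sigma(z)=(z+|z|)/2$. Since each entry of $\zeta^l_{11}$ has mean at most $K/D_l$, we obtain for large $k$
\begin{equation}\label{flat}
|h_i(\bu)-h_1(\bu)|\le\frac{K\|\bu\|_1}{M\sqrt{M_l}},\qquad|h_1(\bu)|\le\frac{K\|\bu\|_1}{M}.
\end{equation}

Let $\beta_l=\E\sup_{\bu\in T_l}\|\bu\|_1$. We have $\|\Pi_l(\bu)\|_1\le(K\nu_l/N)\|\bu\|_1$. The set $T_{l-1}$ depends only on the vectors drawn at levels below $l$, so it is independent of the $\zeta^l_{ia}$. Thus \eqref{Tl} gives $\beta_l\le(3K)^l\sqrt{M_0}$.

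Let $\theta_l$ be the least number such that
\[
\E\sup_{\bu\in T_l}|\langle\xi,\bu\rangle|\le\theta_l\|\lambda\|,\qquad\xi=\sum_j\epsilon_j\lambda_j\be_{i_j},
\]
for all finite lists of indices $i_j$ and reals $\lambda_j$. The expectation is over the signs and the construction. Clearly $\theta_0\le1$. By \eqref{Tl}, the supremum equals $\sup_{\bu\in T_{l-1}}|\langle\xi,\Pi_l(\bu)\rangle|$. We split $\Pi_l(\bu)_i$ into $h_i(\bu)$ and a fluctuation.

We have $\E|\sum_i\xi_i|\le\|\lambda\|$ and $\E\|\xi\|_1\le\sqrt{M_l}\|\lambda\|$. By \eqref{flat}, the $h_i$ contribute at most $2K\beta_{l-1}\|\lambda\|/M$. Symmetrization and contraction, conditionally on $\xi$ and $T_{l-1}$, bound the fluctuation by
\[
\frac4N\,\E\sup_{\bu\in T_{l-1}}\Big|\sum_{i,a}\epsilon'_{ia}\xi_i\langle\zeta^l_{ia},\bu\rangle\Big|,
\]
where the $\epsilon'_{ia}$ are new signs. Write each $\zeta^l_{ia}$ as a sum of $K$ vectors, each a standard basis vector or zero. Condition on these and on $\xi$, and apply the definition of $\theta_{l-1}$ to each of the $K$ resulting sums. Since $\E\|\xi\|\le\|\lambda\|$, the last display is at most $4K\theta_{l-1}\|\lambda\|/\sqrt N$. Therefore
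\[
\theta_l\le\frac{2K\beta_{l-1}}M+\frac{4K}{\sqrt N}\,\theta_{l-1}.
\]
As $N^{-(L-1)/2}=M^{-1/2}\le\sqrt{M_0}/M$, this gives $\theta_{L-1}\le k^{O(1)}\sqrt{M_0}/M$. Finally, by \eqref{Tl} and \eqref{sizes},
\[
\E\frac{\Rad}\gamma\le\frac{2\Lambda_{L-1}\theta_{L-1}}{\sqrt m}\le\frac{k^{O(1)}M_0}{M\sqrt m}\le\frac{N^\eta}{\sqrt m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) The quantity $A$ is explicit. Writing $\bS=\bW\bW^T$ and using duality in $\ell_2$,
\[
B=\max\Big\{\sum_{i,v}\Gamma_{iv}\sqrt{\mu_i\,\bz_v^T\bS\bz_v}:\ \mu_i\ge0,\ \sum_i\mu_i\le1,\ \bS\succeq0,\ \tr\bS\le1\Big\}.
\]
The objective is jointly concave, and $B\ge\max_{i,v}\Gamma_{iv}\|\bz_v\|$. So the ellipsoid method computes $B$ within a factor $2$ in polynomial time. Output the bound of Theorem \ref{upper}, divided by $m$ and rounded upwards. Theorem \ref{lower} gives the stated ratio.

(ii) Apply Theorem \ref{reduction} with a parameter $\eta_0$ much smaller than $\eta$, and let $\Omega$ be the set of all targets. If the formula is satisfiable, then $\Rad\ge\gamma$ with probability at least $0.99$. Otherwise, with probability at least $0.98$, both $q\le N^{1+\eta_0}$ and
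\[
\Rad\le100\,\gamma N^{\eta_0-(L-1)/2}.
\]
For small $\eta_0$ and large $N$, both values of $\rho$ are then less than $N^{(L-1)/2-\eta_0}/100$. Testing whether a $\rho$-tight bound is at least $\gamma$ therefore decides satisfiability with success probability above $0.65$.
\end{proof}

\section{Specific Examples}
We now look at where the gap between Theorems \ref{upper} and \ref{lower} opens.

{\bf No aggregation or no nonlinearity:} Let $\bG=\bI$, and let $\bX_\Omega$ consist of the labeled rows. Theorem \ref{upper} gives $m\Rad\le2^{L-1}\|\bX_\Omega\|_F$. The identity $s=\sigma(s)-\sigma(-s)$ and Khintchine's inequality give a lower bound of the same order. If instead $\bG$ is arbitrary and $\sigma$ is the identity, then $m\Rad$ is within a constant of $\|(\bG^L\bX)_\Omega\|_F$. So hardness needs both ingredients. In particular, the linear networks in the lower bound of \citet{Lv} cannot exhibit it.

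{\bf Sparse graphs:} \citet{Lv} discusses regular graphs of bounded degree and Erd\H{o}s--R\'enyi graphs of logarithmic degree. There $q=O(\log n)$, with high probability in the second case. Theorems \ref{upper} and \ref{lower} then show that $\Rad$ equals $A/m$ up to powers of $\log n$. This holds at every fixed depth, for normalized and unnormalized filters, all features and all labeled sets.

{\bf Dense graphs:} Take $L=2$, $\Omega=[n]$ and $\bG=\bD^{-1}\bA$ on the complete graph with a perfect matching removed. This filter is invertible, so we may choose the $\bz_v$ orthonormal. Then $A\le\sqrt2$ and $B\le1$. The matrix $(n-1)\bG$ is the all-ones matrix minus a permutation, so $m\Rad\le\E\|\bG^T\epsilon\|=O(1)$. The contraction term of Theorem \ref{upper} has order $\sqrt n$, while the second term is $O(n^{1/4}\log n)$. Contraction alone therefore does not reach the optimal exponent.

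\section{Conclusions and Future Work}
For ReLU GCNs of depth $L$ with nonnegative filters, the best polynomial-time bound on the Rademacher complexity has tightness exponent $1/2-1/(2L)$ in the number of nodes and $(L-1)/2$ in the degree, provided $\mathsf{NP}\not\subseteq\mathsf{BPP}$. A tighter efficient theory must restrict the graphs or the features, as the sparse examples do.

Three questions remain open. The first is the optimal tightness for filters with entries of both signs, where our hardness result applies but Theorems \ref{upper} and \ref{lower} do not. The second is whether the reduction can be made deterministic. The third is which models of dense graphs with dependent features admit bounds that are tight up to constants.

\end{document}
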